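# Detection Phase Transitions in Spiked Regression: How Much Target–Spike Alignment Can Be Seen?

Claude

*Autonomous unpublished manuscript*

## Abstract

In spiked linear regression, the risk of the minimum-norm interpolator depends on the alignment $\rho$ between the target and the spike, even when the spike is too weak to appear in the sample spectrum. This paper asks how large $\rho$ must be before $n$ training samples reveal it. We find the optimal asymptotic power over all tests, with the spike direction, signal norm and noise level unknown. The detection boundary is $n^{-1/4}$ below the Baik–Ben Arous–Péché threshold, $n^{-1/3}$ in its critical window, and $n^{-1/2}$ above it. The optimal power is given, respectively, by a Gaussian shift with a closed-form constant, an experiment built on the stochastic Airy spectrum, and a noncentral $\chi^2$ law. These three results cover every rate of approach to the threshold. We also show that labels with alignment $\rho\gg n^{-1/4}$ make any fixed subcritical spike detectable, although its direction cannot be recovered when $\rho\to0$.

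## 1 Introduction

The performance of an overparameterized regression depends on how the target sits relative to the leading eigenvectors of the data. Li and Sonthalia [1] make this dependence exact for one spike. Take $n$ samples in dimension $d=cn$ from
$$x\sim N(0,I_d+\gamma uu^\top),\qquad y=b^\top x+\sigma\varepsilon .$$
For $c>1$ and fixed $\|b\|$, they show that an alignment $\rho=|b^\top u|$ changes the limiting risk of the minimum-norm interpolator by
$$\rho^2\Big(1-\frac1c\Big)\frac{\gamma(c^2-2c-\gamma)}{(c+\gamma)^2}.$$
They point out that this effect is present before the Baik–Ben Arous–Péché (BBP) transition. For $\gamma<\sqrt c$ the sample spectrum has no outlier, and no test on the features can reliably tell that a spike exists [2, 3, 4]. The risk therefore depends on the angle between the target and a direction that the features do not reveal. This raises two questions.

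- **Q1:** How large must the alignment be before some test can distinguish it from zero?
- **Q2:** Can weakly aligned labels expose a spike that is invisible in the features?

**Contributions.** We answer both questions with exact constants.

- **Three detection exponents.** We find the detection boundary at every spike strength of order one (Table 1, Corollary 1). The interpolator's risk is analytic across the BBP threshold, but the boundary changes order there.
- **Exact optimal power.** Theorems 1–3 bound the power of every test and give tests that match the bounds. Below the threshold, an explicit weighted regression of squared labels is optimal.
- **Detection without recovery.** Theorem 4 gives the optimal power for detecting a subcritical spike from labeled data. For $n^{-1/4}\ll\rho\ll1$, the spike can be detected with power tending to one, yet every estimate of its direction is asymptotically orthogonal to it.

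**Alignment in Regression.** Recent work computes how alignment affects interpolators and spectral filters [1, 5, 6, 7]. Li and Sur [8] test alignment with *sample* eigenvectors. Weighted sums of squared labels in the Gram eigenbasis are used to estimate signal and noise levels in [9, 10], and Kong and Valiant [11] estimate higher moments $b^\top\Sigma^kb$. Our auxiliary statistic $D_n$ follows that moment method, which gives the rate $n^{-1/4}$. *We test alignment with the unobserved population eigenvector, prove matching lower bounds, and improve on the moment rate as the spike approaches the threshold.*

**Detection in Spiked Models.** Onatski, Moreira and Hallin [4] obtained the optimal power for a fixed subcritical spike without labels. See [12] for other priors, and [13, 14] for a second high-dimensional view with a correlated spike. The posterior of $u$ is a spherical spin glass, on which the labels act as a weak external field. Such fields, including the scale $n^{-1/4}$, are studied away from criticality in [15]. The critical model without a field is studied in [16, 17], where Airy limits also arise. *We treat labeled data with unknown nuisance parameters and cross the whole critical window.* The proofs borrow the classical representation of spherical models by conditioned Gaussians, the loop-equation argument of [18], and truncated second moments of sign mixtures [19].

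**Notation.** Limits are taken as $n\to\infty$. The standard normal distribution function is $\Phi$, and $q_\alpha=\Phi^{-1}(1-\alpha)$.

**Table 1: Detection Regimes.** Here $\delta=\gamma/\sqrt c-1$.

| Spike strength | Boundary for $\rho$ | Informative sample eigenvectors | Limit |
|---|---|---|---|
| $\delta<0$ fixed | $n^{-1/4}$ | The whole spectrum | Gaussian |
| $\delta<0$, $n^{-1/3}\ll\lvert\delta\rvert\ll1$ | $(\lvert\delta\rvert/n)^{1/4}$ | A growing number near the edge | Gaussian |
| $\delta=O(n^{-1/3})$ | $n^{-1/3}$ | Those at the edge | Airy |
| $\delta\gg n^{-1/3}$ | $(n\delta)^{-1/2}$ | The top one | Noncentral $\chi^2$ |

## 2 Problem Setting

**Data Model.** We use the operator norm scaling of [1], with a Gaussian bulk of unit variance.

**Assumption 1 (Features).** The columns of $X\in\mathbb R^{d\times n}$ are independent $N(0,I_d+\gamma uu^\top)$ vectors, with $\|u\|=1$.

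**Target Model.** The *alignment* of a target $b\in\mathbb R^d$ is $\rho=|b^\top u|$. Its *bulk signal* is $r=\|b-(b^\top u)u\|$.

**Assumption 2 (Targets).** The labels are $y=X^\top b+\sigma\varepsilon$, where $\varepsilon\sim N(0,I_n)$ is independent of $X$.

**Remark 1 (Misspecified Targets).** Li and Sonthalia split $x=\mathbf z+\mathbf a$ into spike and bulk, and allow the target $\alpha_Z\beta_*^\top\mathbf z+\alpha_A\beta_*^\top\mathbf a$ plus noise of variance $\tau_\varepsilon^2$. With Gaussian noise, conditioning on $x$ gives Assumption 2 with
$$b^\top u=\frac{\alpha_A+\gamma\alpha_Z}{1+\gamma}\,\beta_*^\top u,\qquad \sigma^2=\tau_\varepsilon^2+\frac{\gamma(\alpha_Z-\alpha_A)^2}{1+\gamma}(\beta_*^\top u)^2 .$$
Our results therefore cover that model. When $\alpha_A=-\gamma\alpha_Z$, the data have exactly the law of an unaligned problem, whatever the value of $\beta_*^\top u$.

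**Spike Strength Regimes.** Put
$$c=\frac dn,\quad \ell=1+\gamma,\quad t=\frac\gamma{\sqrt c},\quad\delta=t-1,$$
$$s_+=(1+\sqrt c)^2,\quad s_*=\ell\Big(1+\frac c\gamma\Big),\quad M=\Big(\frac{nc}{s_+}\Big)^{1/3}.$$
The BBP threshold is $t=1$. The value $s_+$, quoted as the threshold in [1], is the edge of the sample spectrum.

**Assumption 3 (Scaling).** The parameters $c$ and $\gamma$ converge in $(0,\infty)$, $\rho$ is bounded, and $M\delta$ converges in $[-\infty,\infty]$.

**Quantifying Detectability.** Tests may use $\gamma$, while $u$, $b$ and $\sigma$ are unknown. An *instance sequence* is a sequence $(u_n,b_n,\sigma_n)$ for which $(r_n,\sigma_n)$ converges in $(0,\infty)^2$.

Fix $\alpha\in(0,1)$. A sequence of tests $\phi_n(X,y)\in[0,1]$ has *level* $\alpha$ if $\limsup\mathbb E\phi_n\le\alpha$ along every instance sequence with zero alignment.

Now fix a sequence $\rho=\rho_n$ and constants $r,\sigma>0$. The *power* of the tests is the infimum of $\liminf\mathbb E\phi_n$ over instance sequences with alignment $\rho_n$ and $(r_n,\sigma_n)\to(r,\sigma)$. The *optimal power* $\mathcal P$ is the supremum of the power over all tests of level $\alpha$.

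**Spectral Statistics.** Let $K=X^\top X/n$ have eigenvalues $s_1\ge\dots\ge s_n$ and orthonormal eigenvectors $e_i$. Put
$$Y_i=e_i^\top y,\qquad p(s)=\sigma^2+r^2s/c .$$
To estimate $p$, regress $Y_i^2$ on $(1,s_i)$ and round both coefficients to the nearest positive multiple of $n^{-1/4}$. Call the result $\hat p$.

Let $\varpi_i$ be the residuals from regressing $s_i^2$ on $(1,s_i)$, and set $D_n=n^{-1}\sum_i\varpi_iY_i^2$. *Every test below also rejects when $D_n>n^{-2/5}$.* This safeguard handles alignments large enough to bias $\hat p$.

## 3 Theoretical Results

Assumptions 1–3 hold throughout. We treat the three regimes in turn and then combine them.

### 3.1 Below the Threshold

Let $\hat s>s_1$ be the unique solution of
$$\frac1n\sum_{i=1}^n\frac1{\hat s-s_i}+\frac{c-1}{\hat s}=\frac\gamma\ell,\qquad\text{and put}\quad\psi(s)=\frac{\ell s}{\gamma(\hat s-s)}.\tag{1}$$
Let $\hat f$ be the affine function that minimizes $\sum_i(\psi-f)^2(s_i)/\hat p(s_i)^2$. Define
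$$\hat\omega_i=\frac{(\psi-\hat f)(s_i)}{\hat p(s_i)^2},\qquad Z_n=\frac{\sum_i\hat\omega_iY_i^2}{\big(2\sum_i\hat\omega_i^2\,\hat p(s_i)^2\big)^{1/2}} .$$

**Theorem 1 (Subcritical Power).** *Suppose $M\delta\to-\infty$. Let $\kappa\in(0,1)$ solve $\sqrt c(\kappa+1/\kappa)=1+c+c\sigma^2/r^2$, and set*
$$J=\frac{(1+\gamma)^4}{2(c-\gamma^2)\,p(s_*)^2}\Big(\frac{t+\kappa}{1+t\kappa}\Big)^2 .$$
*If $\rho^2\sqrt{nJ}\to h\in[0,\infty]$, then*
$$\mathcal P=\Phi(h-q_\alpha).$$
*The test that rejects when $Z_n>q_\alpha$ attains this value for all $h$, $r$ and $\sigma$.*

At the detection boundary, the $Y_i$ behave like independent centered Gaussians with variances $p(s_i)+\rho^2\psi(s_i)$. The unknown $r$ and $\sigma$ can imitate any affine change in these variances. The evidence for alignment is the curvature of $\psi$, whose pole lies outside the spectrum. As $\gamma\uparrow\sqrt c$, the pole approaches the edge and $J$ diverges like $1/|\delta|$.

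### 3.2 Above the Threshold

**Theorem 2 (Supercritical Power).** *Suppose $M\delta\to+\infty$ and*
$$n\rho^2\,\frac{\ell(\gamma^2-c)}{\gamma^2\sigma^2+\ell^2r^2}\to h\in[0,\infty].$$
*Then*
$$\mathcal P=\Phi(\sqrt h-q_{\alpha/2})+\Phi(-\sqrt h-q_{\alpha/2}).$$
*This value is attained by rejecting when $Y_1^2>q_{\alpha/2}^2\,\hat p(c\ell^2/\gamma^2)$.*

The top principal component thus carries all the usable evidence. This holds even when $\delta\to0$, where that component is asymptotically orthogonal to $u$.

### 3.3 The Critical Window

For $w\in\mathbb R$, let $\Lambda_1<\Lambda_2<\cdots$ be the eigenvalues of the stochastic Airy operator $-\frac{d^2}{dx^2}+x+2B'(x)$ on $[0,\infty)$, with boundary condition $f'(0)=wf(0)$. Here $B$ is a standard Brownian motion. Define
$$F(\zeta)=C_\Lambda+\sum_j\Big(\frac1{\zeta+\Lambda_j}-\frac{\Lambda_j}{1+\Lambda_j^2}\Big),\tag{2}$$
where the real number $C_\Lambda$ is determined by $F(\mathrm ik)+\sqrt{\mathrm ik}\to0$ as the integer $k\to\infty$. Let $\zeta_w>-\Lambda_1$ solve $F(\zeta_w)=-w$, and put $V_j=1/(\zeta_w+\Lambda_j)$. Lemma 2 shows that these objects exist and that $\sum V_j^2<\infty$.

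Given $\Lambda$, let $(A_j)$ be independent $N(0,V_j)$ variables conditioned on $\sum_j(A_j^2-V_j)=0$. Precisely, let $f_k$ be the continuous density of $\sum_{j>k}V_j(g_j^2-1)$, for independent standard normal $g_j$. Then $(A_1,\dots,A_k)$ has density
$$f_k\Big(-\sum_{j\le k}(A_j^2-V_j)\Big)\Big/f_0(0)\quad\text{with respect to }\bigotimes_{j\le k}N(0,V_j).\tag{3}$$

The *Airy experiment* observes $\Lambda$ and the sequence $\sqrt h\,A_j+\xi_j$, where the $\xi_j$ are independent standard normals. Let $\mathcal B_\alpha(w,h)$ be its level-$\alpha$ Neyman–Pearson power for testing $0$ against $h$. Set $\mathcal B_\alpha(w,\infty)=1$.

**Theorem 3 (Critical Power).** *Suppose $M\delta\to-w\in\mathbb R$ and*
$$\frac{n\rho^2(1+\sqrt c)}{M\,p(s_+)}\to h\in[0,\infty].$$
*Then $\mathcal P=\mathcal B_\alpha(w,h)$. Moreover, $\alpha<\mathcal B_\alpha(w,h)<1$ for $0<h<\infty$.*

The aspect ratio, signal norm and noise level enter this limit only through $w$ and $h$.

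### 3.4 General Detection Boundary

**Corollary 1.** *Define*
$$\rho_*=\begin{cases}(|\delta|/n)^{1/4}&\delta\le-n^{-1/3},\\ n^{-1/3}&|\delta|<n^{-1/3},\\ (n\delta)^{-1/2}&\delta\ge n^{-1/3}.\end{cases}$$
*If $\rho/\rho_*\to0$, then $\mathcal P=\alpha$. If $\rho/\rho_*\to\infty$, then $\mathcal P=1$. If $\rho/\rho_*$ converges in $(0,\infty)$, then $\alpha<\mathcal P<1$.*

**Takeaways.** In the well-specified model, any alignment large enough to move the limiting risk is detectable, on either side of the threshold. The threshold governs the sample size required. At fixed $c$, detecting a small alignment $\rho$ takes on the order of $\rho^{-4}$ samples below it, $\rho^{-3}$ at it, and $\rho^{-2}$ above it.

### 3.5 Extension: Labels Expose an Invisible Spike

Keep the same alternative, but let the null hypothesis be that there is no spike. Under this null the features are $N(0,I_d)$, and $(\|b_n\|,\sigma_n)$ is any sequence converging in $(0,\infty)^2$. Write $\mathcal P_{\rm spike}$ for the optimal power.

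**Theorem 4 (Detection Without Recovery).** *Suppose $t\to t_0<1$ and $\rho^2\sqrt{nJ}\to h\in[0,\infty]$. Then*
$$\mathcal P_{\rm spike}=\Phi\Big(\sqrt{h^2-\tfrac12\log(1-t_0^2)}-q_\alpha\Big).$$
*Suppose further that $u$ is uniform on the sphere and*
$$b=\rho u+rd^{-1/2}(I-uu^\top)g,\qquad g\sim N(0,I_d)\text{ independent of }(u,X,\varepsilon).\tag{4}$$
*Then every unit-vector estimator $\hat u(X,y)$ satisfies $(\hat u^\top u)^2=O_P(\rho^2+1/n)$.*

At $h=0$ this is the unlabeled power envelope of [4]. Without labels, reliable detection and weak recovery begin at the same spike strength. With labels they are separated by the whole range $n^{-1/4}\ll\rho\ll1$.

## 4 Conclusion

Target–spike alignment can be detected at spike strengths where the features alone do not reveal the spike. We determined how much alignment is needed, and the best achievable power, on both sides of the BBP threshold and inside its critical window. The results assume Gaussian data, a known bulk variance and a finite limiting aspect ratio. The impossibility statements remain true when $\gamma$ is unknown. The optimal tests use $\gamma$, and we have not determined the cost of adapting to it.

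## A Notation and Cited Results

For random quantities, $\to$ and $\sim$ hold in probability, $\asymp$ holds with probability tending to one, and $\Rightarrow$ denotes convergence in law. Constants $C$ do not depend on $n$. We use three published facts.

**(F1)** The spectral distribution of $K$ approaches the Marchenko–Pastur law $\mu$. Its mean, variance and third central moment all equal $c$. Its transform $G(z)=\int(z-s)^{-1}d\mu(s)$ satisfies $z=1/G+c/(1-G)$. Without a spike, $s_1=s_++O_P(n^{-2/3})$ [20].

**(F2)** If $M\delta\to-w$, the variables $\Lambda_j^{(n)}=M^2(s_+-s_j)/\sqrt c$ converge to $(\Lambda_j)$ in finite-dimensional distributions, and $\Lambda_j\to\infty$ almost surely [21].

**(F3)** Let $L_X$ be the likelihood ratio of $X$ for a uniformly oriented spike against no spike. If $t\to t_0<1$, then without a spike $\log L_X\Rightarrow N(-h_0^2/2,h_0^2)$, where $h_0^2=-\frac12\log(1-t_0^2)$ [4].

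We record two consequences of (F1). First, $G(z)$ is a root of $P(x)=zx^2+(c-1-z)x+1$. Near the edge, the two roots are
$$G,\ \tilde G=G_+\mp c^{1/4}s_+^{-1}\sqrt{z-s_+}+O(|z-s_+|),\qquad G_+=(1+\sqrt c)^{-1}.\tag{5}$$

Second, for real $z\notin[0,s_+]$, put $x(z)=\sqrt c\,G(z)/(1-G(z))$. Then $z=1+c+\sqrt c(x+1/x)$, and the resolvent identity gives
$$\int\frac{d\mu(s)}{(z-s)(z'-s)}=\frac{G(z)G(z')}{1-x(z)x(z')}.\tag{6}$$
Taking $z=z'$ shows that $|x|<1$, so $x(s_*)=\min(t,1/t)$. Hence $G(s_*)=\gamma/(\gamma+c)$ for $t<1$, and $G(s_*)=1/\ell$ for $t>1$.

## B Proof of Theorems 1–3

Step 0 reduces the problem to a Gaussian sequence model whose mean is drawn from the posterior of $u$. Steps 1 and 2 describe that posterior, and Step 3 computes $J$. Step 4 bounds the power of every test. Step 5 attains the bounds.

### B.1 Step 0: Reduction to a Sequence Model

Draw $u$ uniformly. Let $e'_1,\dots,e'_d$ be an eigenbasis of $XX^\top$ with $X^\top e_i'=\sqrt{ns_i}\,e_i$ for $i\le\min(n,d)$. Set $s_i=0$ for larger $i$. Write $u_i=u^\top e_i'$, with $u_i=0$ for $i>d$.

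The posterior $\Pi$ of $(u_i)$ given $X$ has density proportional to $\exp(\frac{n\gamma}{2\ell}\sum s_iu_i^2)$ on the sphere. Put
$$v_i=\frac{\ell}{n\gamma(\hat s-s_i)}\quad(i\le d),\qquad\Gamma=\bigotimes_{i\le d}N(0,v_i).$$
Equation (1) says that $\sum v_i=1$ and $\psi(s_i)=ns_iv_i$. The law $\Pi$ is $\Gamma$ conditioned on $\sum(u_i^2-v_i)=0$. Under both laws, the signs of the $u_i$ are independent fair signs given their magnitudes.

**Priors.** Let $\mathbb Q_{\rho,p}$ be the joint law under the prior (4). Set
$$T_i=\frac{Y_i}{\sqrt{p(s_i)}},\qquad m_i=\sqrt{\frac{ns_i}{p(s_i)}}\,u_i,\qquad\nu=\frac{r^2}d .$$
Then
$$T\mid(X,u)\sim N(\rho m,\ I_n-\nu mm^\top),\qquad\nu\|m\|^2\le1-\sigma^2/p(s_1).\tag{7}$$

The bulk signal concentrates at $r$ under this prior. So the power of any test is at most $\liminf\mathbb Q_{\rho,p}[\phi_n]$. Likewise, level $\alpha$ implies $\limsup\mathbb Q_{0,p'}[\phi_n]\le\alpha$ for any deterministic sequence $p'\to p$.

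Suppose that, after changes of $o(1)$ in total variation, the likelihood ratios $L_n$ of these two laws converge in law under the null to a variable $L$ of mean one. Since $\phi_nL_n\le x\phi_n+L_n-\min(L_n,x)$, we get
$$\mathcal P\le\inf_{x\ge0}\{x\alpha+\mathbb E(L-x)_+\}.\tag{8}$$
The right side is the Neyman–Pearson power for $L$.

### B.2 Step 1: Random Matrix Estimates

Write $X^\top u=\sqrt\ell\,g_0$. Then $K=K_0+\ell g_0g_0^\top/n$, where $g_0\sim N(0,I_n)$ is independent of $K_0$. The matrix $W=K_0+g_0g_0^\top/n$ is an unspiked Gram matrix. For $\bullet\in\{W,K_0,K\}$, let $G_\bullet(z)=n^{-1}\operatorname{tr}(z-\bullet)^{-1}$.

**Lemma 1 (Edge Law Without Logarithms).** *There is $\eta_0>0$ such that, for $z=s_++\mathrm i\eta$ with $0<\eta\le\eta_0$,*
$$\mathbb E|G_\bullet(z)-G(z)|^2\le C(n\eta)^{-2}.$$

*Proof.* A rank-one change moves $G_\bullet$ by at most $1/(n\eta)$. It therefore suffices to treat $W=QQ^\top/n$, with $Q\in\mathbb R^{n\times d}$ standard Gaussian. With $R=(z-W)^{-1}$,
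$$zG_W-1=n^{-2}\sum_{i,a}Q_{ia}(RQ)_{ia},\qquad\partial_{ia}G_W=2n^{-2}(R^2Q)_{ia}.$$
Multiply the first identity by $\overline{P(G_W)}$ and integrate by parts in $Q$. This gives
$$\mathbb E|P(G_W)|^2=-n^{-2}\,\mathbb E\big[\operatorname{tr}(WR^2)\overline{P(G_W)}\big]-2n^{-3}\,\mathbb E\big[\operatorname{tr}(WR\bar R^2)\overline{P'(G_W)}\big].$$

Put $\Delta=|G_W-G|$ and $\Theta=\sqrt\eta+\Delta$. By (5),
$$\operatorname{tr}(WR\bar R)=n|\operatorname{Im}(zG_W)|/\eta\le Cn\Theta/\eta,\qquad|P'(G_W)|\le C\Theta.$$
Using $\|R\|\le1/\eta$ and Cauchy–Schwarz, we obtain $\mathbb E|P(G_W)|^2\le C(n\eta)^{-2}\mathbb E\Theta^2$.

Next, $\operatorname{Im}G_W<0$, while (5) gives $\operatorname{Im}\tilde G\ge\sqrt\eta/C$ and $|G-\tilde G|\le C\sqrt\eta$. Hence $|G_W-\tilde G|\ge\Theta/C$, and so $|P(G_W)|\ge\Delta\Theta/C$. Finally, $\mathbb E[\Delta^2\Theta^2]\ge\mathbb E\Delta^2\,\mathbb E\Theta^2$ because both factors increase with $\Delta$. ∎

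**Lemma 2 (The Three Spectral Regimes).**

*(a) If $M\delta\to-\infty$, then $s_1-s_+\to0$, $\hat s-s_*\to0$, and*
$$v_1\asymp\frac1{n\delta^2},\qquad\|v\|^2\asymp\frac1{n|\delta|},\qquad\frac{v_1}{\|v\|}\to0 .$$
*If also $\delta\to0$, then $n^{-1}\sum_{i\le n}(\hat s-s_i)^{-2}\sim1/(2s_+|\delta|)$.*

*(b) If $M\delta\to\infty$, then $s_1-s_*\to0$, and*
$$s_1u_1^2\sim\ell(1-c/\gamma^2),\qquad\sum_{i=2}^n(s_1-s_i)^{-2}=O_P(n/\delta).$$

*(c) If $M\delta\to-w$, then $F$ and $V$ are well defined. With $V^{(n)}=M(1+\sqrt c)v$, we have $(\Lambda^{(n)},V^{(n)})\Rightarrow(\Lambda,V)$ in $\mathbb R^{\mathbb N}\times l_2$. Also, $\sum_{k<j\le n}(\Lambda^{(n)}_j-\Lambda^{(n)}_1)^{-2}\to0$ as $n\to\infty$ and then $k\to\infty$.*

*Proof.* Put $G_H(z)=n^{-1}g_0^\top(z-K_0)^{-1}g_0$. The rank-one eigenvalue equation shows that $s_1$ is the unique root of $G_H=1/\ell$ above the spectrum of $K_0$. Its eigenvector is proportional to $(s_1-K_0)^{-1}g_0$. Together with interlacing, this gives
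$$s_1u_1^2=\frac1{\ell\,|G_H'(s_1)|},\qquad\sum_{i=2}^n(s_1-s_i)^{-2}\le n|G_{K_0}'(s_1)|.\tag{9}$$
Given $K_0$, and for real $z$ above its spectrum, $G_H(z)$ has mean $G_{K_0}(z)$ and variance $2|G'_{K_0}(z)|/n$.

*Away from the threshold.* Suppose $\lim\delta\ne0$. By (F1) and convexity, $G_{K_0}$, $G_H$ and their derivatives approach $G$ and $G'$ on $(s_+,\infty)$.

If $t>1$, then $s_1-s_*\to0$ and $1/|G'(s_*)|=\ell^2(1-c/\gamma^2)$. So (9) gives (b).

If $t<1$, then $G<G_+<1/\ell$ on $(s_+,\infty)$, so $s_1-s_+\to0$. The left side of (1) approaches the strictly decreasing function $G(z)+(c-1)/z$, which equals $\gamma/\ell$ at $s_*>s_+$. This gives (a).

*Rescaling.* Now suppose $\delta\to0$. For a scale $\lambda\to0$, put
$$F_\bullet(\zeta)=\frac{s_+}{\sqrt c\,\lambda}\Big(G_\bullet(s_++\sqrt c\,\lambda^2\zeta)-G_+\Big).$$
For $\bullet\in\{K_0,K\}$, fixed $k>0$ and large $n$, Lemma 1 and (5) give
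$$\big\|F_\bullet(\mathrm ik)+\sqrt{\mathrm ik}\big\|_{L^2}\le C/(n\lambda^3k)+C\lambda k.\tag{10}$$
The equations for $s_1$ and $\hat s$ become, respectively,
$$F_H(\zeta)=-(1+o(1))\,\delta/\lambda,\qquad F_K(\zeta)+O(\lambda|\zeta|)=(1+o(1))\,\delta/\lambda.\tag{11}$$

*Outside the window.* Take $\lambda=|\delta|$, so that $n\lambda^3\to\infty$. By (F1), the poles of $F_{K_0}$ lie to the left of a point that is $o_P(1)$. For a positive measure $\mathfrak m$ on these poles,
$$F_{K_0}(\zeta)=\operatorname{Re}F_{K_0}(\mathrm i)+\int\Big(\frac1{\zeta-x}+\frac x{1+x^2}\Big)d\mathfrak m(x),\qquad\int\frac{d\mathfrak m}{1+x^2}=|\operatorname{Im}F_{K_0}(\mathrm i)|.$$
Pass to subsequences along which the pole bound holds, and $F_{K_0}(\mathrm ik)$ converges for all rational $k>0$, almost surely. The representation gives local boundedness on $\mathbb C\setminus(-\infty,0]$. By Vitali's theorem, $F_{K_0}\to-\sqrt\zeta$ there, together with its derivative.

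For $\zeta>0$, the conditional variance of $F_H(\zeta)$ is $O_P(1/(n\lambda^3))$. Hence $F_H(\zeta)\to-\sqrt\zeta$, and its derivative converges by convexity.

If $\delta>0$, the first root in (11) tends to $1$. Both $|G_H'(s_1)|$ and $|G_{K_0}'(s_1)|$ are then asymptotic to $1/(2s_+\delta)$, and (9) gives (b).

If $\delta<0$, that root is at most $o_P(1)$, so Vitali's theorem also applies to $F_K$. The second root in (11) then tends to $1$. Thus $\hat s-s_+\sim\sqrt c\,\delta^2$ and $|G_K'(\hat s)|\sim1/(2s_+|\delta|)$. Since $K\succeq W$, we also have $s_1-s_+=o_P(\delta^2)$. This gives (a).

*Inside the window.* Take $\lambda=1/M$. Then $F_K$ has the form (2), with points $\Lambda^{(n)}_j$ and constant $\operatorname{Re}F_K(\mathrm i)$. This constant is tight by (10). The same bound gives, for $k\ge1$,
$$\limsup_n\mathbb E\sum_{\Lambda_j^{(n)}>k}(\Lambda_j^{(n)})^{-2}\le\limsup_n\frac2k\,\mathbb E|\operatorname{Im}F_K(\mathrm ik)|\le Ck^{-1/2}.\tag{12}$$
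With (F2), this proves the tail claim and shows that $\sum(1+\Lambda_j^2)^{-1}<\infty$. It also shows that every subsequential limit $F$ of $F_K$, taken jointly with $\Lambda^{(n)}$, has the form (2).

By (10) and Fatou's lemma, $\mathbb E|F(\mathrm ik)+\sqrt{\mathrm ik}|^2\le C/k^2$. So $F(\mathrm ik)+\sqrt{\mathrm ik}\to0$ almost surely along the integers. This determines $C_\Lambda$ from $\Lambda$, and the limit is unique.

On $(-\Lambda_1,\infty)$, the function $F$ decreases strictly from $+\infty$. It tends to $-\infty$, since otherwise $\sum(1+|\Lambda_j|)^{-1}<\infty$ and $F(\mathrm ik)$ would be bounded. Thus $\zeta_w$ exists, and the second root $\zeta_n$ in (11) converges to it.

Finally, $V_j^{(n)}=(1+o(1))/(\zeta_n+\Lambda_j^{(n)})$ uniformly in $j\le\min(n,d)$. Zero eigenvalues contribute $O_P(M^2/n)$ to $\|V^{(n)}\|^2$. So (12) gives convergence in $l_2$. ∎

### B.3 Step 2: The Posterior of the Spike

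**Lemma 3.**

*(a) For $2\le i\le d$, $\ \mathbb E_\Pi u_i^4\le Cn^{-2}(s_1-s_i)^{-2}$.*

*(b) Suppose $M\delta\to-\infty$. With probability tending to one, the odd-indexed coordinates have a $\Pi$-density at most $2$ with respect to their law under $\Gamma$. The same holds for the even-indexed coordinates.*

*(c) Suppose $M\delta\to-w$, and put $A_j^{(n)}=\sqrt{M(1+\sqrt c)}\,u_j$. Given $X$, the first $k$ of these have law (3) with $V^{(n)}$ in place of $V$. That law is continuous in total variation at every positive decreasing $V\in l_2$. Also, $\sum_{k<j\le n}(A_j^{(n)})^4\to0$ as $n\to\infty$ and then $k\to\infty$.*

*Proof.* (a) Condition on all coordinates except $(u_1,u_i)=R(\cos\varphi,\sin\varphi)$. The angle has density proportional to $e^{-a\sin^2\varphi}$, where $a=n\gamma(s_1-s_i)R^2/(2\ell)$. On $[0,\pi/2]$ we have $2\varphi/\pi\le\sin\varphi\le\varphi$. This gives $\mathbb E\sin^4\varphi\le C/a^2$, as required.

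(b) For an index set $S$, let $f_S$ be the density of $\sum_{i\in S}v_i(g_i^2-1)$. The density in question is
$$f_{\rm even}\Big(-\sum_{i\ \rm odd}(u_i^2-v_i)\Big)\Big/f_{\rm all}(0).$$
Since $v_i$ decreases and $v_1=o(\|v\|)$, each parity carries a fraction $\frac12+o(1)$ of $\|v\|^2$. By Lemma 5(a), the ratio is at most $\sqrt2+o(1)$. The even coordinates are treated in the same way.

(c) The formula is the conditioning described in Step 0. Continuity follows from Lemma 5(b) and Scheffé's lemma. The tail claim follows from (a) and Lemma 2(c). ∎

### B.4 Step 3: The Information Constant

Let $I_n=\frac12\min_f\sum_{i\le n}(\psi-f)^2(s_i)/p(s_i)^2$, where $f$ ranges over affine functions.

**Lemma 4.** *If $M\delta\to-\infty$, then $I_n\sim nJ\asymp n^2\|v\|^2$. The minimizer has bounded coefficients that are locally Lipschitz in $p$. There is also a deterministic affine $f_\star$ with $\frac12\sum_i(\psi-f_\star)^2(s_i)/p(s_i)^2\sim nJ$.*

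*Proof.* After division by $n$, the normal equations have a positive definite limiting matrix. Their right side is bounded, because $\psi(s_i)\ge0$ and $n^{-1}\sum\psi(s_i)=\sum s_iv_i\le s_1$. This proves the claim about the coefficients.

Suppose $\delta\to0$. By Lemma 2(a), $n^{-1}\sum\psi(s_i)^2$ diverges, and eigenvalues at a fixed distance from $s_+$ contribute $O(1)$. The affine term is therefore negligible, and we take $f_\star=0$. We obtain
$$\frac{I_n}n\sim\frac{\ell^2s_+^2}{2\gamma^2p(s_+)^2}\cdot\frac1{2s_+|\delta|}\sim\frac{s_+^2}{4c|\delta|\,p(s_+)^2}\sim J .$$

Suppose $\lim\delta<0$. The normalized sums converge to integrals against $\mu$, with $\hat s$ replaced by $s_*$. Take $f_\star$ to be the limiting minimizer. Let $s_0=-c\sigma^2/r^2$ be the zero of $p$, and write $k_z(s)=1/(z-s)$. By partial fractions, $(\psi-f)/p$ ranges over
$$\frac{\ell s_*}{\gamma\,p(s_*)}\,k_{s_*}+\operatorname{span}\{1,k_{s_0}\}.$$
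By (6), $\operatorname{Cov}_\mu(k_z,k_{z'})=G(z)G(z')\,xx'/(1-xx')$, where $x=x(z)$ and $x'=x(z')$. Here $x(s_*)=t$ and $x(s_0)=-\kappa$. The squared distance from $k_{s_*}$ to the span is therefore
$$\frac{G(s_*)^2t^2}{1-t^2}\Big(1-\frac{(1-t^2)(1-\kappa^2)}{(1+t\kappa)^2}\Big)=\frac{G(s_*)^2t^2}{1-t^2}\Big(\frac{t+\kappa}{1+t\kappa}\Big)^2 .$$
Multiplying by $\frac12(\ell s_*/(\gamma p(s_*)))^2$ and using $s_*G(s_*)=\ell$ gives $J$. ∎

### B.5 Step 4: Bounding the Power of Every Test

We may assume $h<\infty$. Given $X$ and the magnitudes $|u_i|$, the law of $T$ in (7) is the sign mixture $P_{\rho,\nu,m}$ of Lemma 6. Since $s_1$ converges, $\nu\|m\|^2$ stays bounded away from one. The pair $(X,u)$ has the same law under the null and alternative priors.

**Below the threshold.** Lemma 4 gives $n\rho^2\|v\|=O_P(1)$. Let $u,u'$ be independent, each drawn from either $\Pi$ or $\Gamma$. For bounded weights $a_i$ that depend only on $X$,
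$$\sum_i(u_i^4-3v_i^2)=o_P(\|v\|^2),\quad\sum_ia_i(u_i^2u_i'^2-v_i^2)=o_P(\|v\|^2),\quad\sum_iu_i^4u_i'^4=o_P(\|v\|^4).\tag{13}$$
To see this, split each sum by parity and use Lemma 3(b) to compute under $\Gamma$. The second moments of the first two sums, and the mean of the third, are at most $C\sum v_i^4\le Cv_1^2\|v\|^2$.

By (13), $\nu\|m\|_4^2\to0$ and $\rho^2\|m\|_4^2=O_P(1)$. Lemma 6(a) therefore lets us set $\nu=0$.

We next replace $\Pi$ by $\Gamma$. The event $\mathcal E=\{\sum u_i^4\le4\|v\|^2\}$ has probability tending to one under both. Let $L_\Pi$ and $L_\Gamma$ be the densities, relative to $N(0,I)$, of the mixtures of $N(\rho m,I)$ over $u\in\mathcal E$. Each of the three inner products among them has the form
$$\mathbb E\Big[\mathbf 1_{\mathcal E}(u)\mathbf 1_{\mathcal E}(u')\prod_i\cosh(\rho^2m_im_i')\Big].$$
The integrand is bounded, because $\sum u_i^2u_i'^2\le4\|v\|^2$ on these events. By (13) and $|\log\cosh x-x^2/2|\le x^4$, all three inner products equal
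$$\exp\Big(\tfrac12\rho^4\sum_i\psi(s_i)^2/p(s_i)^2\Big)+o_P(1).$$
Hence $\|L_\Pi-L_\Gamma\|_{L^2}\to0$. The mixture over $\Gamma$ is Gaussian, so up to $o(1)$ in total variation,
$$Y\mid X\ \sim\ \bigotimes_{i\le n}N\big(0,\ p(s_i)+\rho^2\psi(s_i)\big).\tag{14}$$

For the null, take $p'=p+\rho^2f_\star$. By (14) with zero alignment, its variances are $p'(s_i)$. The variance ratios are $1+x_i$, where $x_i=\rho^2(\psi-f_\star)(s_i)/p'(s_i)$. Lemmas 2(a) and 4 give $\max|x_i|\to0$ and $\frac12\sum x_i^2\to h^2$. Under the null, and conditionally on $X$, Lindeberg's theorem gives
$$\log L_n=\frac12\sum_i\Big(\frac{x_i}{1+x_i}\frac{Y_i^2}{p'(s_i)}-\log(1+x_i)\Big)\Rightarrow N(-h^2/2,h^2).\tag{15}$$
Now (8) yields $\mathcal P\le\Phi(h-q_\alpha)$.

**Above the threshold.** Take $p'=p$ and reveal all $|u_i|$ to the test. Condition also on $u_1$ and $T_1$. The remaining coordinates have law $P_{\rho',\nu',m_{-1}}$, where $m_{-1}=(m_2,\dots,m_n)$ and
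$$\nu'=\frac\nu{1-\nu m_1^2},\qquad\rho'=\rho-\nu'm_1(T_1-\rho m_1).$$
We have $\nu'\|m_{-1}\|^2\le\nu\|m\|^2$ and $\rho'^2+\nu'=O_P(1/(n\delta))$. Lemmas 3(a) and 2(b) give $\|m_{-1}\|_4^2=O_P(\sqrt{n/\delta})$. Thus
$$(\rho'^2+\nu')\|m_{-1}\|_4^2=O_P\big((n\delta^3)^{-1/2}\big)\to0 .$$
By Lemma 6, these coordinates may be replaced by independent standard normals under both hypotheses.

What remains is $T_1\sim N(\pm\rho m_1,1-\nu m_1^2)$ with a fair sign. By Lemma 2(b), $s_1(1-u_1^2)-c\ell^2/\gamma^2\to0$, and
$$\frac{\rho^2m_1^2}{1-\nu m_1^2}=\frac{n\rho^2s_1u_1^2}{p(s_1(1-u_1^2))}\to h.\tag{16}$$
The limiting likelihood ratio is $e^{-h/2}\cosh(\sqrt h\,\xi)$ with $\xi\sim N(0,1)$. It increases with $|\xi|$, so (8) gives the bound in Theorem 2.

**Inside the window.** Take $p'=p$. Lemma 3(c) gives $\|m\|_4^2=O_P(n^{2/3})$, so Lemma 6(a) lets us set $\nu=0$. The null law of $T$ is then $N(0,I)$.

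By Lemmas 6(b) and 3(c), setting $m_j=0$ for $j>k$ changes the alternative by a total variation that vanishes as $n\to\infty$ and then $k\to\infty$. For $j\le k$, we have $\rho m_j=(\sqrt h+o_P(1))A_j^{(n)}$, with a factor that depends only on $X$.

By Lemmas 2(c) and 3(c), the truncated likelihood ratio converges in law to that of the Airy experiment restricted to $\Lambda$ and its first $k$ noisy coordinates. That restriction has power at most $\mathcal B_\alpha(w,h)$. Applying (8) and letting $k\to\infty$ gives $\mathcal P\le\mathcal B_\alpha(w,h)$.

### B.6 Step 5: Attaining the Bounds

Fix an instance sequence, null or alternative. Our tests depend only on $(K,y)$, whose law is unchanged when $u$ and $b$ are rotated together. We may therefore take $u$ uniform and $b=\rho u+r_ng_\perp/\|g_\perp\|$, where $g_\perp=(I-uu^\top)g$. Writing $g_i$ and $\varepsilon_i$ for coordinates in the eigenbases,
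$$Y_i=\tilde r\sqrt{s_i/c}\,g_i+\sigma_n\varepsilon_i+\tilde\rho\sqrt{ns_i}\,u_i.\tag{17}$$
Here $\tilde r=r_n\sqrt d/\|g_\perp\|=r_n+O_P(n^{-1/2})$ and $\tilde\rho=\rho-\tilde r\,u^\top g/\sqrt d=\rho+O_P(n^{-1/2})$.

The variables $\xi_i=(r\sqrt{s_i/c}\,g_i+\sigma\varepsilon_i)/\sqrt{p(s_i)}$ are independent standard normals, independent of $(X,u)$. For weights $\omega(K)$ with $\sum\omega_i=\sum\omega_is_i=0$, squaring (17) gives
$$\sum\omega_iY_i^2=\sum\omega_ip(s_i)(\xi_i^2-1)+n\tilde\rho^2\sum\omega_is_iu_i^2+O_P\Big(|\tilde\rho|\sqrt{n\textstyle\sum\omega_i^2u_i^2}\Big)+o_P(\|\omega\|).\tag{18}$$
Indeed, the constraints center the sums that multiply $\tilde r^2$, $\tilde r\sigma_n$ and $\sigma_n^2$. Each such sum is $O_P(\|\omega\|)$, so these coefficients may be replaced by their limits.

**The safeguard.** By (F1), the residual polynomial defining $\varpi_i$ approaches $(s-c)^2-(s-c)-c$. For any function $f$, we have $\sum f(s_i)s_iu_i^2=\ell\,g_0^\top f(K)g_0/n$. From $K=K_0+\ell g_0g_0^\top/n$,
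$$n^{-1}g_0^\top(K-c)g_0=\ell+o_P(1),\qquad n^{-1}\|(K-c)g_0\|^2=c+\ell^2+o_P(1).$$
Thus (18) gives
$$D_n=(\ell^2\gamma+o_P(1))\rho^2+O_P(n^{-1/2}).$$
The safeguard rejects with probability tending to zero under the null, and to one when $\rho^2>n^{-1/3}$. We may now assume $\rho^2\le n^{-1/3}$.

**The nuisance estimate.** By (17), the unrounded regression coefficients are within $O_P(n^{-1/2}+\rho^2)=o_P(n^{-1/4})$ of $(\sigma_n^2,r_n^2/c)$. So, with probability tending to one, $\hat p$ is one of four deterministic affine functions, each converging to $p$.

**Below the threshold.** Let $\omega$ be the weights of Section 3.1 computed with $p$. The normal equations give the two constraints needed for (18), and
$$\sum\omega_i\psi(s_i)=\sum\omega_i^2p(s_i)^2=2I_n .$$
By Lemma 4, the weights for each candidate value of $\hat p$ differ from $\omega$ by $o_P(\|\omega\|)$. They satisfy the same constraints. Lemma 3(b) gives, for each of these weight vectors,
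$$\sum\omega_is_i(u_i^2-v_i)=O_P(v_1\|\omega\|),\qquad\sum\omega_i^2u_i^2=O_P(v_1\|\omega\|^2).$$
Insert these into (18), and use $v_1=o_P(\|v\|)$, $\|v\|\to0$ and $\sqrt{I_n}\asymp n\|v\|$. We obtain
$$Z_n=\frac{\sum\omega_ip(s_i)(\xi_i^2-1)}{2\sqrt{I_n}}+(1+o_P(1))\,\rho^2\sqrt{I_n}+o_P(1).\tag{19}$$
Since $\max|\omega_i|\le C(nv_1+1)=o_P(\|\omega\|)$, the first term is asymptotically standard normal given $X$. The test therefore has level $\alpha$ and power $\Phi(h-q_\alpha)$. This proves Theorem 1.

**Above the threshold.** Equation (17) reads
$$Y_1=\rho\sqrt{ns_1}\,u_1+\tilde r\sqrt{s_1/c}\,(g_1-u_1u^\top g)+\sigma_n\varepsilon_1 .$$
Given $(X,u)$, the last two terms are asymptotically centered normal with variance $p(s_1(1-u_1^2))=p(c\ell^2/\gamma^2)+o_P(1)$. With (16), this proves Theorem 2.

**Inside the window.** For finite $h$ and fixed $j$, (17) gives
$$Y_j/\sqrt{\hat p(s_+)}=\xi_j+\sqrt h\,A_j^{(n)}+o_P(1).$$
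Together with $\Lambda^{(n)}$, these statistics converge to the Airy experiment in finite-dimensional distributions, under both hypotheses.

The Neyman–Pearson test of that experiment can be approximated, in $L^1$ of both laws, by a continuous test using finitely many coordinates. Multiplying by a constant close to one restores the level. Hence $\mathcal P\ge\mathcal B_\alpha(w,h)$. If $h=\infty$, rejecting when $Y_1^2>q_{\alpha/2}^2\hat p(s_+)$ has power one, because $A_1\ne0$ almost surely.

It remains to prove the strict inequalities. Lemma 3(c) implies $\sum A_j^4<\infty$ almost surely. Given $\Lambda$ and all $|A_j|$, the two hypotheses are product measures with equivalent factors, and they have finite $\chi^2$-divergence by Lemma 6(b). Kakutani's theorem shows that they are equivalent. So are their mixtures, which gives $\mathcal B_\alpha<1$. For $h>0$ the two laws differ, which gives $\mathcal B_\alpha>\alpha$. This proves Theorem 3. ∎

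## C Probability Lemmas

**Lemma 5 (Densities of Quadratic Forms).** *For a nonnegative decreasing $a\in l_2$ with $a_3>0$, let $f_a$ be the continuous density of $\sum a_i(g_i^2-1)$.*

*(a) If $a_1/\|a\|\to0$, then $\sqrt2\|a\|f_a(\sqrt2\|a\|x)\to\Phi'(x)$ uniformly in $x$.*

*(b) The map $a\mapsto f_a$ is continuous from $l_2$ to the uniform norm, and $f_a(0)>0$.*

*Proof.* The characteristic function has modulus $\prod(1+4x^2a_i^2)^{-1/4}$.

For (a), split the indices into four groups, each carrying at least a fifth of $\|a\|^2$. The modulus is then at most $(1+\frac45x^2\|a\|^2)^{-1}$. The claim follows from Lindeberg's theorem, dominated convergence and Fourier inversion.

For (b), the quadratic form depends continuously on $a$ in $L^2$, and the modulus is at most $(1+4x^2a_3^2)^{-3/4}$. Fourier inversion gives continuity. The density of $a_1(g_1^2-1)$ is positive on $(-a_1,\infty)$. The remaining sum is centered, so it is nonpositive with positive probability. Hence $f_a(0)>0$. ∎

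**Lemma 6 (Sign Mixtures).** *Let $P_{\rho,\nu,m}$ be the average of $N(\rho m,I-\nu mm^\top)$ over all sign changes of the coordinates of $m$. Suppose $\nu\ge0$ and that $\nu\|m\|^2$ is bounded by a constant less than one.*

*(a) If $\nu\|m\|_4^2\to0$ and $\rho^2\|m\|_4^2=O(1)$, then $\mathrm{TV}(P_{\rho,\nu,m},P_{\rho,0,m})\to0$.*

*(b) $\chi^2(P_{\rho,0,m}\,\|\,N(0,I))=\prod_i\cosh(\rho^2m_i^2)-1\le e^{\rho^4\|m\|_4^4/2}-1$.*

*Proof.* Let $L_{\nu,m}$ be the density of $N(\rho m,I-\nu mm^\top)$ relative to $N(0,I)$. For $\|m'\|=\|m\|$ and $R=m^\top m'$,
$$\langle L_{\nu,m},L_{\nu',m'}\rangle=\frac1{\sqrt{1-\nu\nu'R^2}}\exp\Big(\frac{\rho^2R-\frac12\rho^2(\nu+\nu')R^2}{1-\nu\nu'R^2}\Big).\tag{20}$$
For small negative $\nu,\nu'$, the left side is $\mathbb Ee^{RUU'}$ with independent $U\sim N(\rho,-\nu)$ and $U'\sim N(\rho,-\nu')$, which gives (20). Both sides are analytic for $|\nu|,|\nu'|<\|m\|^{-2}$, so the identity extends to that range.

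After averaging over signs, $R$ is distributed as $\sum\pm m_i^2$ with independent fair signs. Taking $\nu=\nu'=0$ gives (b).

For (a), $\nu|R|$ is bounded away from one and tends to zero in probability, while $\rho^2R$ is uniformly sub-Gaussian. For the parameter pairs $(\nu,\nu)$, $(\nu,0)$ and $(0,0)$, expression (20) is therefore at most $Ce^{C\rho^2|R|}$ and equals $e^{\rho^2R}+o_P(1)$. By uniform integrability, the three expectations differ by $o(1)$. So the $L^2$ distance between the two mixture densities tends to zero. ∎

## D Proofs of the Remaining Results

### D.1 Proof of Corollary 1

In each of Theorems 1–3, the quantity that converges to $h$ equals $(\rho/\rho_*)^2$ times a factor converging in $(0,\infty)$. In each theorem, the power is $\alpha$ at $h=0$, is one at $h=\infty$, and lies strictly between these values otherwise. ∎

### D.2 Proof of Theorem 4

By (F3) and Le Cam's first lemma, the laws of $X$ with and without a uniformly oriented spike are mutually contiguous. So Lemmas 2(a) and 4 also hold without a spike. Under that null, (17)–(19) hold with $\tilde\rho=\rho=0$. In particular, $Z_n$ alone settles the case $h=\infty$. Suppose $h<\infty$, and put $\bar h^2=h_0^2+h^2$.

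**Upper bound.** Write $p'=p+\rho^2f_\star$ as $p'(s)=\sigma'^2+r'^2s/c$. Under the null, use noise level $\sigma'$ and the prior $b\sim N(0,r'^2I/d)$. Given $X$, the $Y_i$ are then exactly independent $N(0,p'(s_i))$ variables.

After the replacement (14), the log-likelihood ratio is $\log L_X$ plus the expression in (15). The conditional limit in (15) does not depend on $X$, so the sum converges in law to $N(-\bar h^2/2,\bar h^2)$. By (8), $\mathcal P_{\rm spike}\le\Phi(\bar h-q_\alpha)$.

**A matching test.** The ratio $L_X$ is a function of the eigenvalues of $K$. Reject when
$$\log L_X+h_0^2/2+hZ_n>\bar h\,q_\alpha .$$
By (F3), Le Cam's third lemma and (19), the left side converges in law to $N(0,\bar h^2)$ under the null and to $N(\bar h^2,\bar h^2)$ under the alternative. The power is $\Phi(\bar h-q_\alpha)$.

**No recovery.** Condition on $X$. Compare the law of $(u,T)$ with the product $\Pi\otimes N(0,I)$. By (7), the Kullback–Leibler divergence is
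$$\tfrac12\,\mathbb E_\Pi\big[\rho^2\|m\|^2-\nu\|m\|^2-\log(1-\nu\|m\|^2)\big]\le C(1+n\rho^2)$$
with probability tending to one.

Under the product law, $\hat u$ is independent of $u$. Split $\hat u^\top u=U_1+U_2$ by parity of the index. Lemma 3(b) gives $\mathbb Ee^{U_j^2/(4v_1)}\le2\sqrt2$ for $j=1,2$. By convexity, $\mathbb Ee^{(\hat u^\top u)^2/(16v_1)}\le3$. The Donsker–Varadhan inequality now gives, under the true law,
$$\mathbb E\big[(\hat u^\top u)^2\mid X\big]\le16v_1\big(C(1+n\rho^2)+\log3\big).$$
Since $v_1=O_P(1/n)$ by Lemma 2(a), the claim follows. ∎
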